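\documentclass[aps,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\bf The fraction of satisfiable literal assignments near the $k$-SAT and $k$-NAE-SAT thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The complexity of a constraint satisfaction problem has been interpreted as the logarithm, per variable, of the fraction $P$ of literal assignments that make a given factor graph satisfiable. We ask how $P$ falls away from $1$ at the threshold, on a typical random graph with $N$ variables and independent clauses. For every $k\ge3$, the answers for $k$-SAT and $k$-NAE-SAT differ. For $k$-SAT at a small distance $\epsilon$ above the threshold, $-N^{-1}\log P$ is of order $\epsilon^2$, so it cannot be given by a complexity with a simple zero. For $k$-NAE-SAT it is at least of order $\epsilon^2\log(1/\epsilon)$, although it is $O(\epsilon^2)$ if $P$ is first averaged over graphs. Moreover, in $k$-NAE-SAT, $P$ is close to $0$ or $1$ with high probability at any given number of clauses, even inside the critical window. In $k$-SAT this zero-one law fails. The proofs use no hypothesis on the structure of the solution space.
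\end{abstract}

\maketitle

A random formula on $N$ boolean variables is built in two steps. First one draws a factor graph $G$, in which each clause independently picks a uniformly random ordered $k$-tuple of distinct variables. Then one draws a literal assignment $J$, which gives every edge of $G$ an independent fair sign saying whether the variable is negated. In $k$-SAT a clause needs a true literal. In $k$-NAE-SAT it needs both a true and a false one. We write $P_M=P_M(G)$ for the fraction of literal assignments for which the first $M$ clauses of $G$ have a solution.

Most work concerns the average $\E P_M$ over graphs. For each of the two problems and every $k\ge3$, there is a constant $\alpha_s>0$ such that $\E P_{\lfloor\alpha N\rfloor}$ tends to $1$ for $\alpha<\alpha_s$ and to $0$ for $\alpha>\alpha_s$. This is due to Carenini \cite{carenini} for $k$-SAT, with another proof in \cite{oai1}, and to Zakharov \cite{zakharov} for $k$-NAE-SAT. The cavity method predicts $\alpha_s$ as the zero of a function called the complexity \cite{mmz}, and this is proved for $k$-SAT with large $k$ \cite{dss}. The $k$-SAT transition is spread over a window of order $\sqrt N$ clauses \cite{wilson,oai2}.

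Krishnamurthy and Sumedha \cite{ks} keep the graph fixed and vary only the literals. They estimate $N^{-1}\log P_M$ on a Bethe lattice and recover the complexity of the cavity method. The two problems look alike in their calculation: the logarithm is zero up to the threshold, and then follows a curve that crosses zero with a non-zero slope. They also suggest that the method extends to other degree distributions. Large deviations over literal assignments have been studied with the cavity method in \cite{cz}.

In this paper we ask how $P_M(G)$ actually leaves the value $1$ on a typical random graph. Put $\Sigma_N(\alpha)=N^{-1}\log P_{\lfloor\alpha N\rfloor}$. Throughout, $k\ge3$ is fixed, $N$ is large, and $c,C$ are positive constants that depend only on $k$ and may change from line to line.

\medskip\noindent{\bf Theorem 1.} {\it There is $\epsilon_0(k)>0$ such that for each fixed $\epsilon\in(0,\epsilon_0)$, with probability tending to one over $G$,
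\begin{align}
c\,\epsilon^2\log(1/\epsilon)&\le-\Sigma_N(\alpha_s+\epsilon)\le C\epsilon &&\text{for $k$-NAE-SAT},\label{eq:nae}\\
c\,\epsilon^2&\le-\Sigma_N(\alpha_s+\epsilon)\le C\epsilon^2 &&\text{for $k$-SAT}.\label{eq:sat}
\end{align}
In both problems, $\E P_{\lfloor(\alpha_s+\epsilon)N\rfloor}\ge e^{-C\epsilon^2N}$ for large $N$.}

\medskip
So on these graphs the logarithm of the $k$-SAT fraction leaves zero with zero slope and finite curvature. The $k$-NAE-SAT transition is sharper than that, and averaging over graphs hides the difference.

The two problems also differ inside the critical window. Let $V_M=\E\big(P_M(1-P_M)\big)$. Then $2V_M$ is the probability that exactly one of two independent literal assignments on the same graph is satisfiable. The sum of the $V_M$ measures the width of the transition on a fixed graph.

\medskip\noindent{\bf Theorem 2.} {\it For all large $N$,
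\begin{align}
\sum_M V_M&\le C\sqrt{N/\log N}, & \max_M V_M&\le C(\log N)^{-1/3} &&\text{for $k$-NAE-SAT},\label{eq:naew}\\
c\sqrt N\le\sum_M V_M&\le C\sqrt N, & \max_M V_M&\ge c &&\text{for $k$-SAT}.\label{eq:satw}
\end{align}}

For example, choose $M$ so that a random $k$-NAE-SAT formula is satisfiable with probability tending to $1/2$. Then about half of all graphs are satisfiable for almost every literal assignment, and about half for almost none.

A similar contrast is familiar in spin glasses. Parisi and Rizzo \cite{pr} predicted that free-energy fluctuations in diluted models are Gaussian unless the model is locally homogeneous. In fully connected models, the Parisi formula shows that the upper tail of the maximal energy has a quadratic rate exactly when there is a field \cite{cgklm}. We use no variational formula. Apart from the existence of $\alpha_s$, we need only textbook tools, mainly the concentration and entropy inequalities in \cite{blm}.

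\bigskip
{\it \bf The effect of a single clause}: Draw $L=2^kN$ clauses. Let $T$ be the first $t$ for which the first $t$ clauses have no solution, with $T=L$ if there is no such $t$. Then $P_M=\Pr(T>M\mid G)$ for $M<L$. The first moment bound $\E P_M\le2^N(1-2^{-k})^M$ shows that $\alpha_s\le2^k\log2$ and that $\sum_{M\ge L-N}\E P_M$ is exponentially small. In particular $\E T/N\to\alpha_s$.

A clause with random signs is satisfied by any given assignment with probability at least $1/2$. Adding a clause to the graph therefore multiplies the satisfiable fraction by a number in $[1/2,1]$. Starting from density $\alpha_s-\epsilon$, this gives the upper bound in Eq.~\eqref{eq:nae}. By the bounded differences inequality it also gives, for each $M\le L$,
\begin{equation}
|\log P_M-\E\log P_M|\le N^{2/3}\quad\text{with probability }1-o(1).\label{eq:conc}
\end{equation}

We need to know that one clause moves $T$ by $O(1)$. For unweighted $k$-SAT this is proved in mean square in \cite{oai2}. We require a higher moment, in both problems, and under the weight $e^{\theta T}$. As in \cite{oai1,oai2,zakharov}, we remove a variable and use the fact that frozen variables shorten the life of a formula. We iterate these two steps, gaining $1/k$ of a moment each time. This calls for a class of formulas that is closed under fixing a variable.

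A {\it shape} declares each of the positions $1,\dots,L$ to be full, short or void. A full position holds a clause of the problem under study and has $k$ slots. A short position holds an OR of $j$ slots, where $0\le j<k$ and the empty OR is false. A void position holds nothing. Let $r$ be one plus the number of positions that are not full. Let $\omega$ be the sum of $(2-j)_+$ over the non-void positions, $j$ being the number of slots.

A formula $\Phi$ of this shape on $n$ variables fills each slot with one of the $2n$ literals, with repetitions allowed. Call a law on such formulas {\it tame} if changing the contents of one position changes the probability by a factor of at most $\kappa=9^k$. Given the other positions, any $h$ positions then have a law within a factor $\kappa^h$ of uniform. Tameness is preserved by forgetting positions, by negating prescribed slots, and by conditioning on where and with which signs a given variable occurs.

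For a literal $\ell$, define $T(\Phi,\ell)$ like $T(\Phi)$ but with $\ell$ required to be true from the start. Put $\Delta_\ell=T(\Phi)-T(\Phi,\ell)\ge0$. Say that $\ell$ is {\it forbidden} at a time $t<T$ if it is false in all solutions of the first $t$ positions, which is the same as $T(\Phi,\ell)\le t$. For $\theta\in[0,1]$ write $[x]=x\wedge(1/\theta)$, with $[x]=x$ when $\theta=0$.

\medskip\noindent{\bf Lemma 1.} {\it Let $\gamma\in\{0,\frac1k,\frac2k,\dots,2\}$, $N/2+k\gamma\le n\le N$ and $\theta\in[0,1]$. Let $\Phi$ have a tame law, and let $\ell,\ell'$ be uniform literals independent of each other and of $\Phi$. Then
\begin{align}
\E\big(e^{\theta T}[\Delta_\ell]^{\gamma}\big)&\le Cr^CN^{\omega\wedge2}\,\E e^{\theta T},\label{eq:one}\\
\E\big(e^{\theta T}[\Delta_\ell\wedge\Delta_{\ell'}]^{\gamma+1/k}\big)&\le Cr^CN^{\omega\wedge2}\,\E e^{\theta T}.\label{eq:two}
\end{align}}

{\it Proof.} We use induction on $\gamma$ and write $\gamma'=\gamma+1/k$. Eq.~\eqref{eq:one} is trivial for $\gamma=0$.

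{\it (i) Eq.~\eqref{eq:one} implies Eq.~\eqref{eq:two}.} Let $\tau=T(\Phi,\ell)$ and $\Delta=\Delta_\ell$. When $\Delta>0$, let $\beta>0$ be the fraction of literals forbidden at time $\tau$. These are exactly the $\ell'$ with $\Delta_{\ell'}\ge\Delta$. By the symmetry between $\ell$ and $\ell'$, the left side of Eq.~\eqref{eq:two} is at most $2\E(e^{\theta T}\beta[\Delta]^{\gamma'})$.

Condition on $\ell$ and on the positions up to the stopping time $\tau$, on the event $\Delta>0$. Given its past, each later full position consists of these forbidden literals with probability at least $\beta^k/\kappa$. In either problem it then leaves no solution. With $t=r+\lceil3\kappa\beta^{-k}\rceil$ we get
\[
\Pr\big(\Delta>(i+1)t\big)\le e^{-3}\Pr(\Delta>it),\qquad i\ge1.
\]
We claim that, under the same conditioning,
\[
\E\big(e^{\theta\Delta}[\Delta]^{\gamma'}\big)\le Ct^{1/k}\,\E\big(e^{\theta\Delta}[\Delta]^{\gamma}\big).
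\]
This is clear for the part with $[\Delta]\le t$. The remaining part is empty unless $\theta t<1$, and is then at most
\[
\sum_{i\ge1}e^{i+1}\big((i+1)t\big)^{\gamma'}e^{-3(i-1)}\Pr(\Delta>t)\le Ct^{1/k}\,t^\gamma\Pr(\Delta>t)\le Ct^{1/k}\,\E\big([\Delta]^\gamma\big).
\]
This proves the claim. Multiply it by $\beta e^{\theta\tau}$, use $\beta t^{1/k}\le Cr$, and average to obtain Eq.~\eqref{eq:two}.

{\it (ii) Fixing a variable.} Fix a literal $\ell$ on the variable $v$. The {\it pattern} $\pi$ records the set $I$ of slots occupied by $v$, with their signs. Let $A$ be the set of positions meeting $I$, and let $h=|A|\le|I|$.

Making $\ell$ true turns each position in $A$ into a void or into an OR of its remaining slots. For a NAE clause whose literals on $v$ are all true, the remaining slots are negated. Start from the formula $\Phi_0$ in which all of $A$ is void, and insert these reduced clauses one at a time. This gives $\Phi_0,\dots,\Phi_h$, with times $T_0\ge\dots\ge T_h$, and
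\[
T_0\ge T(\Phi)\ge T(\Phi,\ell)=T_h.
\]
Given $\pi$, each $\Phi_i$ is tame on $n-1$ variables. Its parameters satisfy $r_i\le r+|I|$ and $\omega_i\le\omega_\pi$, where $\omega_\pi$ is the value of $\omega$ after the slots in $I$ are deleted from the original shape.

Given the positions outside $A$, the slots in $I$ hold the prescribed literals with probability at most $\kappa^h(2n)^{-|I|}$. Under the same conditioning, the positions in $A$ are all satisfied by a chosen longest-surviving assignment of the other positions with probability at least $(2\kappa)^{-h}$. In that case they do not lower $T$. Together these two facts give
\[
\E\big(\ind_\pi e^{\theta T_0}\big)\le(C/N)^{|I|}\,\E e^{\theta T}.
\]
To raise $\omega$ by $i\ge1$ at one position, $I$ must contain at least $i$ of its slots if it is short. If it is full, $I$ must contain at least $i+1$, because $k\ge3$. There are fewer than $r$ short positions and at most $L$ full ones, and $(1+C/N)^{kL}$ is bounded. So for $i=0,1,2$, the sum of $(C/N)^{|I|}$ over patterns with $\omega_\pi\ge\omega+i$ is $O((r/N)^i)$. Since $r+|I|\le r2^{|I|}$, for every constant $C_1$ there is $C_2$ such that
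\begin{equation}
\sum_\pi(r+|I|)^{C_1}N^{\omega_\pi\wedge2}\,\E\big(\ind_\pi e^{\theta T_0}\big)\le C_2r^{C_2}N^{\omega\wedge2}\,\E e^{\theta T}.\label{eq:pattern}
\end{equation}

{\it (iii) Eqs.~\eqref{eq:one} and \eqref{eq:two} for $\gamma<2$ imply Eq.~\eqref{eq:one} for $\gamma'$.} Keep only the indices $i$ with $\theta(T_0-T_{i-1})<1$. The sum of $[T_{i-1}-T_i]$ over these indices is at least $[T_0-T_h]$. As $\gamma'\le2$,
\begin{equation}
e^{\theta T}[\Delta_\ell]^{\gamma'}\le e\,h^2\sum_{i=1}^h e^{\theta T_{i-1}}[T_{i-1}-T_i]^{\gamma'}.\label{eq:tele}
\end{equation}
The difference $T_{i-1}-T_i$ is at most $\Delta_{\ell''}(\Phi_{i-1})$ for every literal $\ell''$ of the inserted clause. Given $\pi$ and $\Phi_{i-1}$, that clause has a law at most $\kappa$ times uniform.

If it has two or more slots, apply Eq.~\eqref{eq:two} to $\Phi_{i-1}$. If it has one slot, use $[x]^{\gamma'}\le L[x]^\gamma$ and Eq.~\eqref{eq:one}, noting that $\omega_i=\omega_{i-1}+1$. Whenever $\omega_i\ge2$, which includes the case of an empty OR, we can simply use $[x]^{\gamma'}\le L^2$. In all cases the $i$th term of the sum has conditional mean at most
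\[
C(r+|I|)^CN^{\omega_\pi\wedge2}\,\E\big(e^{\theta T_0}\mid\pi\big).
\]
Eqs.~\eqref{eq:tele} and \eqref{eq:pattern} complete the induction, which has $2k$ steps. \hfill$\square$

\bigskip
{\it \bf Tilting the literal assignment}: We return to the original model. It is the uniform law on formulas with all positions full, conditioned to be {\it proper}, meaning that no clause repeats a variable. Properness depends only on $G$ and has probability at least $c$.

Let $Z_G$ be the average of $e^{\theta T}$ over $J$. Let $\mu_G$ be the law on literal assignments with density $e^{\theta T}/Z_G$. We write $\E_\theta$ for the average in which $G$ keeps its original law and $J$ is drawn from $\mu_G$. Let $\Phi\setminus a$ be the formula with position $a$ made void, and let $D_a$ be the maximum of $T(\Phi\setminus a)-T(\Phi)$ over the $2^k$ choices of signs at $a$. Put $q=2+1/k$.

\medskip\noindent{\bf Lemma 2.} {\it In both problems, $\E_\theta\big([D_a]^q\big)\le C$ for all $a\le L$ and $\theta\in[0,1]$.}

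\medskip
{\it Proof.} On all full formulas, proper or not, take the law $Q$ proportional to $1/Z_G$. Random signs at $a$ leave $T$ equal to $T(\Phi\setminus a)$ with probability at least $1/2$. Hence $Z_{G\setminus a}/2\le Z_G\le Z_{G\setminus a}$, and $Q$ is tame. Reweighting $Q$ by $e^{\theta T}$ makes $G$ uniform and gives $J$ the law $\mu_G$. So it suffices to show that
\[
\E_Q\big(e^{\theta T}[D_a]^q\,\ind_{\{a\text{ proper}\}}\big)\le C\,\E_Qe^{\theta T}.
\]
Let $\Psi=\Phi\setminus a$, which is tame with $r=2$ and $\omega=0$. We have $T\le T(\Psi)$ and $\E_Qe^{\theta T(\Psi)}\le2\kappa\,\E_Qe^{\theta T}$. Bound the maximum over signs by a sum. At the cost of a constant, we may then take the clause at $a$ to be a uniform proper clause $(\ell_1,\dots,\ell_k)$ independent of $\Psi$.

In $k$-SAT this clause lowers $T(\Psi)$ by at most $\Delta_{\ell_1}\wedge\Delta_{\ell_2}$, and Eq.~\eqref{eq:two} with $\gamma=2$ applies.

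In $k$-NAE-SAT, solutions come in complementary pairs, so $T(\Psi,\ell_1)=T(\Psi)$. Make $\ell_1$ true as in step (ii). The new clause is then satisfied if $\ell_2$ or $\ell_3$ is false. It therefore lowers $T(\Psi)$ by at most $\Delta_{\bar\ell_2}\wedge\Delta_{\bar\ell_3}$, computed in the reduced formula $\Psi_h$. Apply Eq.~\eqref{eq:two} to $\Psi_h$ given the pattern, and sum over patterns with Eq.~\eqref{eq:pattern}. \hfill$\square$

\medskip
At $\theta=0$, Lemma 2 and the Efron--Stein inequality give
\begin{equation}
\Var\,T\le\sum_a\E D_a^2\le CN.\label{eq:var}
\end{equation}

For $\theta>0$ we use the entropy method. Let $\psi(\theta)=\E\log Z_G$. Let $\mathcal D(\theta)$ be the relative entropy of $\mu_G$ with respect to the uniform law, averaged over $G$. Then $\mathcal D=\theta\psi'-\psi$ and $\psi'(0)=\E T$. Since $P_M\le Z_Ge^{-\theta M}$ for $M<L$,
\begin{equation}
\E\log P_M\le\psi(\theta)-\theta M=-\theta(M-\E T)+\theta\int_0^\theta\frac{\mathcal D(s)}{s^2}\,ds.\label{eq:herbst}
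\end{equation}

For a set $S$ of clauses, let $J_S$ denote their signs, and let $J_{-a}$ denote the signs of all clauses other than $a$. Let $x_a$ be the vector of conditional biases
\[
x_{a,U}(J)=\mu_G\Big(\prod_{i\in U}J_{a,i}\ \Big|\ J_{-a}\Big),\qquad\emptyset\ne U\subseteq\{1,\dots,k\}.
\]
The conditional probabilities of the $2^k$ sign choices differ by factors of at most $e^{\theta D_a}$. So $|x_{a,U}|\le\theta[D_a]$, and Lemma 2 gives
\begin{equation}
\E_\theta|x_a|^q\le C\theta^q.\label{eq:bias}
\end{equation}
Reveal the signs clause by clause, at independent uniform times in $[0,1]$, and apply the chain rule for relative entropy. Relative entropy is at most the $\chi^2$ divergence, which by Parseval's identity is the sum of the squared biases. Hence
\begin{equation}
\mathcal D(\theta)\le\int_0^1\mathcal I(p)\,dp,\qquad\mathcal I(p)=\sum_a\E_\theta\big|\mu_G(x_a\mid J_{S\setminus a})\big|^2,\label{eq:chain}
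\end{equation}
where $S$ contains each clause independently with probability $p$. Jensen's inequality and Eq.~\eqref{eq:bias} now give, in both problems,
\begin{equation}
\mathcal D(\theta)\le C\theta^2N.\label{eq:gauss}
\end{equation}
Take $M=\lfloor(\alpha_s+\epsilon)N\rfloor$ and $\theta$ a small multiple of $\epsilon$ in Eq.~\eqref{eq:herbst}. With Eq.~\eqref{eq:conc}, this proves the lower bound in Eq.~\eqref{eq:sat}.

\bigskip
{\it \bf $k$-NAE-SAT on a fixed graph}: Here $T$ is unchanged if we reverse all the signs at a variable, or all the signs at a clause. The second symmetry is absent in $k$-SAT. It lets us improve Eq.~\eqref{eq:gauss}.

\medskip\noindent{\bf Lemma 3.} {\it In $k$-NAE-SAT, for $0<\theta\le1/2$ and $\vartheta=\max(\theta,1/N)$,}
\begin{equation}
\mathcal D(\theta)\le\frac{C\theta^2N}{\log(1/\vartheta)}.\label{eq:super}
\end{equation}

Gaining a logarithm by interpolating between weak and strong noise is Chatterjee's idea \cite{chatterjee}, and sign symmetries are used to prove disorder chaos in \cite{chatterjee2,cks}. Those arguments concern independent couplings. Under $\mu_G$ the signs are dependent, and their relative entropy can be of order $N$. We therefore run the heat-bath dynamics of $\mu_G$ itself, and compare its whole path with the dynamics of uniform signs.

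\medskip
{\it Proof.} Fix $p\in(0,1)$ and put $b=1-\sqrt p$. Let $B$ contain each clause independently with probability $b$. Given $G$ and $B$, one step of the dynamics picks a set $S$ containing each clause outside $B$ independently with probability $1-b$. It keeps $J_S$ and resamples all other signs from $\mu_G(\,\cdot\mid J_S)$. The transition operator $K$ is an average of orthogonal projections in $L^2(\mu_G)$, so its spectrum lies in $[0,1]$. Define
\[
F_j=\frac1b\,\E\sum_{a\in B}\langle x_a,K^jx_a\rangle_{\mu_G}.
\]
Then $F_0\le C\theta^2N$ by Eq.~\eqref{eq:bias}, and $F_1=\mathcal I(p)$ because $(1-b)^2=p$. By the spectral theorem, the $F_j$ are the moments of a positive measure on $[0,1]$. H\"older's inequality gives
\begin{equation}
\mathcal I(p)\le F_0^{1-1/m}F_m^{1/m}.\label{eq:holder}
\end{equation}
We take $m=\lceil b^{-1}\log(2k^22^k)\rceil$ and estimate $F_m$.

Let $J^0,\dots,J^m$ be the stationary chain and $S_1,\dots,S_m$ the sets it uses, so that
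\[
bF_m=\E\sum_{a\in B}x_a(J^0)\cdot x_a(J^m).
\]
Let $R=S_1\cap\dots\cap S_m$ be the set of clauses that are never resampled. These clauses split the variables into connected components. For $\lambda\ge1$, call $a\in B$ {\it good} if its $k$ variables lie in distinct components, each of which meets at most $\lambda$ clauses of $G$.

Each clause is in $R$ with probability at most $e^{-bm}\le N/(2k^2L)$, independently of the others and of $G$. The expected number of paths of $j$ clauses of $R$ from a given variable is thus at most $2^{-j}$. Summing over paths, the expected size of its component and the expected number of clauses meeting that component are both bounded. Given $a\in B$, the components are independent of the variables of $a$. Therefore
\begin{equation}
\Pr(a\text{ is not good}\mid a\in B)\le C/\lambda+C/N.\label{eq:good}
\end{equation}

Let $\phi$ be the odd function that truncates a real number to the interval from $-\lambda\theta$ to $\lambda\theta$. Put
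\[
Y=\sum_{a\text{ good}}\ \sum_{U\ne\emptyset}\phi\big(x_{a,U}(J^0)\big)\,\phi\big(x_{a,U}(J^m)\big).
\]
Both $J^0$ and $J^m$ have law $\mu_G$. By Eq.~\eqref{eq:bias}, truncation changes the mean of each product by at most $C\theta^2\lambda^{-(q-2)/2}$. By H\"older's inequality and Eq.~\eqref{eq:good}, dropping a clause when it is not good changes the mean by at most $C\theta^2(1/\lambda+1/N)^{1-2/q}$. Since $q>2$,
\begin{equation}
bF_m\le\E Y+C\theta^2N(\lambda^{-c}+N^{-c}).\label{eq:trunc}
\end{equation}

Now fix $G,B,S_1,\dots,S_m$. Let $\nu$ be the law of the chain with the same sets, but with the uniform law in place of $\mu_G$. Under $\nu$, the assignments $J^0$ and $J^m$ are uniform, agree on $R$, and are independent elsewhere.

Give each component a sign, and let $\xi$ be the collection of these signs. Obtain $\xi J$ from $J$ by multiplying the sign of each edge of each clause outside $R$ by the sign of its variable's component. This amounts to reversing all variables in the negative components and then reversing the clauses of $R$ inside them. So it preserves $T$, and hence $\mu_G$. It follows that for $a\in B$,
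\[
x_{a,U}(\xi J)=x_{a,U}(J)\prod_{i\in U}\xi_{a,i},
\]
where $\xi_{a,i}$ is the sign of the component containing the $i$th variable of $a$. Also, the $\nu$-law of $(J^0,J^m)$ is unchanged when $J^m$ is replaced by $\xi J^m$.

Make this replacement with $\xi$ uniform, and view $Y$ as a function of $\xi$. It has mean zero, because the variables of a good clause lie in distinct components. Changing the sign of a component that meets $d$ good clauses changes $Y$ by at most $Cd\lambda^2\theta^2$. Each such $d$ is at most $\lambda$, and their sum is at most $kL$. The bounded differences inequality gives
\begin{equation}
\E_\nu e^{sY}\le\exp\big(Cs^2\lambda^5\theta^4N\big)\quad\text{for all real }s.\label{eq:mgf}
\end{equation}

Let $\mathcal H$ be the relative entropy of the true path $(J^0,\dots,J^m)$ with respect to $\nu$. The starting point contributes the relative entropy of $\mu_G$. Step $i$ contributes the mean relative entropy of $\mu_G(\,\cdot\mid J_{S_i})$, which by the chain rule is no larger. So $\E\mathcal H\le(m+1)\mathcal D(\theta)\le Cm\theta^2N$, by Eq.~\eqref{eq:gauss}.

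For $s>0$, the mean of $sY$ along the true path is at most $\mathcal H+\log\E_\nu e^{sY}$. Average this over $G$ and the sets, insert Eq.~\eqref{eq:mgf}, and optimize over $s$. The result is
\[
\E Y\le C\lambda^{5/2}\sqrt m\,\theta^3N.
\]
With $\lambda=\vartheta^{-1/5}$, Eq.~\eqref{eq:trunc} becomes $F_m\le Cb^{-3/2}\vartheta^{c}\theta^2N$. Since $1/b\le m\le C/b$, the factor $b^{-3/(2m)}$ is bounded. As $b\ge(1-p)/2$, Eq.~\eqref{eq:holder} yields
\[
\mathcal I(p)\le C\theta^2N\,\vartheta^{c(1-p)}.
\]
Integrating over $p$ in Eq.~\eqref{eq:chain} proves the lemma. \hfill$\square$

\medskip
For fixed $\theta\le1/2$, Eqs.~\eqref{eq:herbst} and \eqref{eq:super} give
\[
\E\Sigma_N(\alpha_s+\epsilon)\le-\theta\epsilon+\frac{C\theta^2}{\log(1/\theta)}+o(1).
\]
Take $\theta$ to be a small multiple of $\epsilon\log(1/\epsilon)$. For small $\epsilon$ we have $\log(1/\theta)\ge\frac12\log(1/\epsilon)$. With Eq.~\eqref{eq:conc}, this proves the lower bound in Eq.~\eqref{eq:nae}.

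We can also let $\theta\to0$ at fixed $N$. Then $2\mathcal D(\theta)/\theta^2$ tends to $\E\,\Var(T\mid G)$, so
\begin{equation}
\E\,\Var(T\mid G)\le CN/\log N.\label{eq:condvar}
\end{equation}

\bigskip
{\it \bf $k$-SAT on a fixed graph}: In $k$-SAT, a small local bias of the signs moves the threshold at first order. For a variable $v$ that occurs exactly twice among the $L$ clauses, let $s_v=1$ if its two signs agree and $s_v=-1$ otherwise. Given $G$, these are independent fair signs. For $0\le\eta\le1/2$, let $Q_\eta$ be the law with density
\[
w_\eta=\prod_{v:\ \deg v=2}(1+\eta s_v).
\]
It leaves the law of $G$ unchanged, and $\E(w_\eta^2\mid G)\le e^{\eta^2N}$. By the Cauchy--Schwarz inequality, every event $\mathcal A$ satisfies
\begin{equation}
Q_\eta(\mathcal A\mid G)^2\le e^{\eta^2N}\Pr(\mathcal A\mid G).\label{eq:cs}
\end{equation}

\medskip\noindent{\bf Lemma 4.} {\it In $k$-SAT there is $\eta_0(k)>0$ such that $\frac{d}{d\eta}\E_{Q_\eta}T\ge cN$ for $0\le\eta\le\eta_0$.}

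\medskip
{\it Proof.} Let $T^{v,\pm}$ be the value of $T$ when the second sign of $v$ is reset so that $s_v=\pm1$. Differentiating the density gives
\begin{equation}
\frac{d}{d\eta}\E_{Q_\eta}T=\frac12\,\E_{Q_\eta}\sum_{v:\ \deg v=2}\big(T^{v,+}-T^{v,-}\big).\label{eq:russo}
\end{equation}
When the signs agree, $v$ can satisfy both of its clauses, and they may be deleted. So every term is non-negative.

Let $\delta>0$ be a small constant. Fix positions $a<a'\le\delta N$, and let $\Psi$ be the formula with both made void. We claim that, with $Q_\eta$-probability at least $1/2$, all of the following hold:
\begin{enumerate}
\item[(a)] at least $\delta N$ variables are absent from $\Psi$, and $T(\Psi)<L$;
\item[(b)] $T(\Psi)>\delta N$;
\item[(c)] a fraction at least $\delta$ of the literals are forbidden at time $T(\Psi)-1$.
\end{enumerate}
We bound the failure probabilities before conditioning on properness, which costs only a constant factor. The law $Q_\eta$ is then tame, since changing a position affects the factors of at most $2k$ variables, each by a ratio of at most $3$.

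Under the uniform law, (a) fails with exponentially small probability, by bounded differences and the first moment bound. By Eq.~\eqref{eq:cs} the same is true under $Q_\eta$, if $\eta_0$ is small enough.

If (b) fails, the clauses in the first $\delta N$ positions cannot be matched to distinct variables. By Hall's theorem, some $s$ of them lie within a set of $s$ variables. For small $\delta$ this has probability at most
\[
\sum_{1\le s\le\delta N}\binom{\lfloor\delta N\rfloor}{s}\binom Ns\kappa^s(s/N)^{ks}\le\sum_{1\le s\le\delta N}\big(e^2\kappa\delta s/N\big)^s=o(1).
\]

For (c), let $\beta_t$ be the fraction of literals forbidden at time $t$. The next clause removes all solutions only if all its literals are forbidden, which has conditional probability at most $\kappa\beta_t^k$. So the probability that $T(\Psi)<L$ and (c) fails is at most
\[
\kappa\delta^{k-1}\,\E\sum_{t<T(\Psi)}\beta_t=\kappa\delta^{k-1}\,\E\Delta_\ell\le C\delta^{k-1},
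\]
by Eq.~\eqref{eq:one} with $\theta=0$ and $\gamma=1$. Taking $\delta$ small proves the claim.

Given a proper $\Psi$ satisfying (a)--(c), the clauses at $a$ and $a'$ have a law at least $\kappa^{-2}$ times the uniform law on proper clauses. With probability at least $c/N$, both begin with the same absent variable $v$, and their other $2k-2$ literals are forbidden at time $T(\Psi)-1$. Then $v$ has degree two, $T^{v,+}=T(\Psi)$, and $T^{v,-}\le T(\Psi)-1$ by (b). There are of order $N^2$ pairs $a<a'$, and different pairs give different terms of Eq.~\eqref{eq:russo}. The lemma follows. \hfill$\square$

\medskip
Let $M=\lfloor(\alpha_s+\epsilon)N\rfloor$, and take $\eta$ to be a large constant multiple of $\epsilon$. Lemma 4 gives $\E_{Q_\eta}T\ge M+\epsilon N$. Since $T\le L$, it follows that $Q_\eta(T>M)\ge2^{-k}\epsilon$. Hence $Q_\eta(T>M\mid G)\ge2^{-k-1}\epsilon$ on a set of graphs of probability at least $2^{-k-1}\epsilon$. On these graphs, Eq.~\eqref{eq:cs} gives $P_M\ge c\epsilon^2e^{-\eta^2N}$.

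The probability of this set does not tend to zero. So Eq.~\eqref{eq:conc} implies that $\Sigma_N(\alpha_s+\epsilon)\ge-\eta^2-o(1)$ with probability tending to one. This is the upper bound in Eq.~\eqref{eq:sat}.

\bigskip
{\it \bf The average over graphs and the critical window}: The graph has fluctuations of its own. Following Wilson \cite{wilson}, we detect them through clauses that cannot affect satisfiability. For a formula with $M$ clauses, let $z$ be the number of absent variables. Let $y$ be the number of isolated clauses, those that share no variable with another clause.

Count formulas with $j$ marked isolated clauses in two ways, by deleting the marked clauses or by inserting them. For any function $f$ this gives
\begin{equation}
\E_{M+j}\big((y)_j\,f(y-j)\,\ind_{\rm sat}\big)=\frac{(M+j)_j}{((N)_k)^j}\,\E_M\big((z)_{kj}\,f(y)\,\ind_{\rm sat}\big).\label{eq:count}
\end{equation}
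Here $(x)_j$ is the falling factorial, and the subscript on $\E$ is the number of clauses. The identity holds in both problems, and also without the indicators.

First take $M=\lfloor\alpha N\rfloor$ with $\alpha=\alpha_s-\epsilon$, and $M+j=\lfloor(\alpha_s+\epsilon)N\rfloor$. With probability tending to one, the smaller formula is satisfiable and has $z/N=e^{-k\alpha}+o(1)$ and $y/N=\alpha e^{-k^2\alpha}+o(1)$. Let $f$ be the indicator of $y\le(\alpha e^{-k^2\alpha}+\epsilon)N$. For small $\epsilon$, Eq.~\eqref{eq:count} gives
\[
\E P_{M+j}\ge\frac12\left(\frac{\alpha\,(e^{-k\alpha}-3k\epsilon)^k}{\alpha e^{-k^2\alpha}+4\epsilon}\right)^{j}\ge e^{-C\epsilon^2N}.
\]
This completes the proof of Theorem 1.

Next take $j=1$, $f=1$ and $\alpha_sN/4\le M\le L-2$. The weights that multiply $\ind_{\rm sat}$ on the two sides of Eq.~\eqref{eq:count} have the same mean, which is at least $cN$. Changing one clause changes either weight by $O(1)$, so their standard deviations are $O(\sqrt N)$. Replacing both weights by their mean gives
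\begin{equation}
\Pr(T=M+1)=\E P_M-\E P_{M+1}\le C/\sqrt N.\label{eq:anti}
\end{equation}

We can now prove Theorem 2. Let $T'$ come from a second, independent literal assignment on the same graph. For $M<L$ we have $2V_M=\Pr(T\wedge T'\le M<T\vee T')$, and so
\begin{equation}
\sum_MV_M=\tfrac12\,\E|T-T'|+o(1).\label{eq:sum}
\end{equation}
Eqs.~\eqref{eq:condvar} and \eqref{eq:var} give the two upper bounds on this sum. Eq.~\eqref{eq:var} and Chebyshev's inequality also give
\begin{equation}
V_M\le CN/(M-\E T)^2,\qquad M<L.\label{eq:cheb}
\end{equation}

For $k$-NAE-SAT, Eq.~\eqref{eq:cheb} deals with $M<\alpha_sN/2$, and the first moment bound deals with $M>L-N$. For the remaining $M$, put $u=\sqrt N(\log N)^{-1/3}$. By Eqs.~\eqref{eq:anti} and \eqref{eq:condvar},
\[
2V_M\le\Pr(|T-M|\le u)+\Pr(|T-T'|>u)\le\frac{Cu}{\sqrt N}+\frac{CN}{u^2\log N}\le C(\log N)^{-1/3}.
\]
This proves Eq.~\eqref{eq:naew}.

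For $k$-SAT, let $X=T-\E(T\mid G)$ and $W=\sum_vs_v$. Lemma 4 at $\eta=0$ says that $\E(XW)\ge cN$. Given $G$, $W$ is a sum of at most $N$ independent fair signs, so $\|W\|_4\le C\sqrt N$. By H\"older's inequality and Eq.~\eqref{eq:var},
\[
cN\le\|X\|_1^{1/2}\|X\|_2^{1/2}\|W\|_4\le C\|X\|_1^{1/2}N^{3/4}.
\]
Thus $\E|T-T'|\ge\|X\|_1\ge c\sqrt N$, and Eq.~\eqref{eq:sum} gives the lower bound on $\sum_MV_M$. By Eq.~\eqref{eq:cheb}, at least half of this sum comes from $|M-\E T|\le C\sqrt N$, for a large enough $C$. One of these terms is therefore at least $c$. This proves Eq.~\eqref{eq:satw} and completes Theorem 2.

\medskip
The results describe the quantity introduced in \cite{ks} without computing $\alpha_s$. In $k$-SAT, a bias $\eta$ in the signs costs entropy $O(\eta^2N)$ and buys of order $\eta N$ clauses, which rounds off the transition. In $k$-NAE-SAT, Lemma 3 shows that no reweighting of the signs, local or not, does as well. We have not shown that $\Sigma_N$ converges, and regular graphs are not covered by the theorems. It also remains open, for general $k$, whether the $k$-NAE-SAT rate in Eq.~\eqref{eq:nae} is linear in $\epsilon$, as the Bethe-lattice calculation suggests.

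\end{document}
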